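# Adaptive boosting at the error rate of independent voters

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund and Schapire proved that AdaBoost, without being told the errors $\epsilon_1,\dots,\epsilon_T$ of its weak hypotheses, attains error at most $\prod_t 2\sqrt{\epsilon_t(1-\epsilon_t)}$. This product is the Bhattacharyya estimate of a smaller number $B$, the Bayes error of $T$ independent voters with those errors. We show that $B$ itself can be attained when the weak learners are run side by side on a stream of examples. Our booster knows neither the errors nor the length $N$ of the stream. On every stream, however the weak learners are correlated, it makes at most $(1+\delta)BN$ mistakes, plus a term polynomial in $T/\delta$ whose degree depends only on a fixed floor below which errors are rounded up. The coefficient $B$ is optimal for every vector of errors, even for boosters that know that vector. Earlier published adaptive on-line boosters had a coefficient only polynomially small in $T$. The first part of the paper proves that $\ln B$ becomes concave after a change of variables that does not depend on $T$. The second part derives the booster from this fact.

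## 1 Introduction

A shipowner must decide every morning whether the day will be fit for sailing. She employs several apprentice forecasters, none of them very good. If they erred independently, and if she knew how often, her best course would be a suitably weighted vote. But she does not know who is better than whom, and since they all look at the same sky, they tend to be fooled on the same days. She has one means of influence: each evening, she tells each apprentice how much that day will count in his record. How well can she do, in terms of the records that they eventually compile?

We show that in the long run she can do as well as if the apprentices were independent and their records had been known to her from the start.

Our starting point is the main theorem on boosting of Freund and Schapire [8, Theorem 6]. If the weak hypotheses given to AdaBoost have weighted errors $\epsilon_t=1/2-\gamma_t$, then its final vote has training error at most

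$$\prod_{t=1}^T 2\sqrt{\epsilon_t(1-\epsilon_t)}. \tag{1}$$

A soft threshold halves this bound [8, Theorem 9]. For independent voters with the same errors, the best possible error is

$$B=\frac12\sum_{K\subseteq\{1,\dots,T\}}\min\Big\{\prod_{t\in K}\epsilon_t\prod_{t\notin K}(1-\epsilon_t),\ \prod_{t\in K}(1-\epsilon_t)\prod_{t\notin K}\epsilon_t\Big\}. \tag{2}$$

This is at most half of (1). For errors bounded away from zero, it is smaller than (1) by a factor of order $\sqrt{1+\sum_t\gamma_t^2}$, as we show in Section 2.1. For three errors of $1/4$, (1) is about $0.65$, while $B=5/32$.

We work in the on-line boosting model of Beygelzimer, Kale and Luo [3]. There are $T$ weak learners. On trial $i=1,2,\dots$, an instance arrives and learner $t$ predicts $h_t^i\in[-1,1]$. The booster then predicts a label, possibly at random, and the true label $y^i\in\{-1,1\}$ is revealed. Finally, the booster passes the example to each learner $t$ with a weight $p_t^i\in[0,1]$. This weight may depend on earlier trials, on the example, and on the predictions of learners $1,\dots,t-1$. No learner is ever restarted, and nothing is assumed about the examples.

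Let $z_t^i=y^ih_t^i$. We say that learner $t$ has *error $\epsilon_t$ with excess loss $S_t\ge0$* after $N$ trials if

$$\sum_{i=1}^N p_t^i\,\frac{1-z_t^i}{2}\le\epsilon_t\sum_{i=1}^N p_t^i+S_t. \tag{3}$$

This need not be an assumption. As in (1), we may take $\epsilon_t$ to be the weighted error actually observed, with $S_t=0$. Let $M$ be the sum, over the $N$ trials, of the booster's probability of a mistake.

Our main result, Theorem 7, is that

$$M\le(1+\delta)\,B\,N+(2T/\delta)^C\Big(1+\sum_tS_t\Big). \tag{4}$$

The bound holds simultaneously for all $N$ and for all $\epsilon_t\in[\epsilon_0,1/2]$ and $S_t$ satisfying (3). Here $\delta$ and $\epsilon_0$ are parameters of our choice, and $C$ depends only on $\epsilon_0$. Choosing $\epsilon_0$ requires no knowledge of the learners, since one that does better than $\epsilon_0$ is simply credited with error $\epsilon_0$.

Thus (1) is replaced by the exact Bayes error, and errors on a stored training set are replaced by mistakes on an adversarial stream. In Section 4 we show that no booster has a smaller coefficient of $N$, at any vector of errors. We also show that a change of protocol is necessary: an adaptive booster that obtains its $T$ hypotheses once and in order, as AdaBoost does, cannot always come within a factor less than $6/5$ of $B$.

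### Earlier work

Freund's boost-by-majority algorithm [6], later generalized by Schapire [14], attains the error of a majority of independent voters when all errors equal one value known in advance. BrownBoost [7] adapts to unequal errors, but needs a target error. The optimal vote of independent voters was identified by Nitzan and Paroush [11], and estimates of its error were given by Berend and Kontorovich [2]. Freund and Schapire observed that AdaBoost's vote has this form [8, Section 4.4].

On-line boosting was studied by Oza and Russell [13] and by Chen, Lin and Lu [4]. The work closest to ours is that of Beygelzimer, Kale and Luo [3], who gave two algorithms. Online BBM has the binomial tail as its coefficient of $N$, but must be told a common edge $\gamma$. AdaBoost.OL adapts to unknown and unequal edges, but its coefficient is $2/\sum_t\gamma_t^2$. Foster et al. [5] made the sample complexity of adaptive on-line boosting nearly optimal, while the number of weak learners stayed polynomial in the inverse of the target error. Noarov and Roth [12] use a single learner, but need it to satisfy a second-order regret bound, which is a stronger oracle.

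As far as the coefficient of $N$ is concerned, (4) closes the gap between adaptive and optimal on-line boosting. Our additive term, however, is larger than those of [3, 5], and we have not tried to make $C$ small. Also, unlike AdaBoost, our bound takes no advantage of a learner that is worse than chance, although such a learner does no harm.

## 2 The error of independent voters

In this section we study $B$ as a function of the biases $\theta_t=1-2\epsilon_t$.

Let $P_\theta$ be the distribution of a vector $\xi\in\{-1,1\}^T$ of independent signs with means $\theta_t$. We write $E_\theta$ for its expectation, so that $E_0$ refers to uniform signs. We identify a function $f$ on $\{-1,1\}^T$ with its multilinear extension $f(\theta)=E_\theta f(\xi)$. A *rule* is a function $f:\{-1,1\}^T\to[0,1]$ with $f(-\xi)=1-f(\xi)$. Its value is the probability of a mistake when the voters with $\xi_t=1$ are right and the others are wrong.

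For $\theta\in[0,1)^T$, put

$$\alpha_t=\operatorname{artanh}\theta_t,\qquad X=\sum_t\alpha_t\xi_t,\qquad Z=\prod_t\cosh\alpha_t,\qquad f_\theta(\xi)=\frac{1-\operatorname{sgn}X}{2},$$

where $\operatorname{sgn}0=0$. Since $P_\theta(\xi)=2^{-T}e^X/Z$, the rule $f_\theta$ minimizes $f(\theta)$ over all rules. The minimum is the number (2):

$$B(\theta)=f_\theta(\theta)=\frac{E_0e^{-|X|}}{2Z}. \tag{5}$$

Note that $1/Z$ is the product (1), and that $f_\theta$ is nonincreasing in each argument.

Fix $\epsilon_0\in(0,1/2)$. If $\theta,\theta'\in[0,1-\epsilon_0]^T$ and $\theta_t\le\theta'_t\le\theta_t+\tau$ for all $t$, then

$$B(\theta')\le B(\theta)\le e^{T\tau/\epsilon_0}B(\theta'). \tag{6}$$

The first inequality holds because $B(\theta')\le f_\theta(\theta')\le f_\theta(\theta)$. The second holds because $B(\theta)\le f_{\theta'}(\theta)$ and $P_\theta\le(1+\tau/\epsilon_0)^TP_{\theta'}$ pointwise.

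The logarithm of (1) is concave in $\theta$, but $\ln B$ is not. For example, take errors $(\epsilon_1,\epsilon,\epsilon,\epsilon)$ with $\epsilon$ small and $\epsilon_1$ near $\epsilon^2/4$. Then $B=3\epsilon_1\epsilon(1-\epsilon)+\epsilon^3$, and the Hessian of its logarithm has negative determinant. We will restore concavity by replacing each $\theta_t$ with a negative power of itself. The power will not depend on $T$, which is why the additive term in (4) is polynomial.

### 2.1 Three estimates

Throughout this subsection, $\theta\in(0,1-\epsilon_0]^T$ is *generic*, meaning that $X\ne0$ for all $\xi$. We number the voters so that $\alpha_1\le\dots\le\alpha_T\le A$, where $A=\max\{1,\operatorname{artanh}(1-\epsilon_0)\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors depending only on $\epsilon_0$. In particular, $\alpha_t\asymp\theta_t$. We write $|v|$ for the Euclidean norm.

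Let $U$ be the sum of any subset of the terms $\alpha_t\xi_t$, and let $\rho$ be its standard deviation under $P_0$. By the Berry–Esseen theorem, whose constant is below $1$ [15], the distribution function of $U$ is within $A/\rho$ of that of a centered normal variable with the same variance. Hence

$$\sup_xP_0(x\le U\le x+1)\lesssim\frac1{1+\rho},\qquad P_0(|U|\le6A)\gtrsim\frac1{1+\rho}. \tag{7}$$

For the second bound, the normal probability is at least $3A/\rho$ when $\rho\ge5A$, and Chebyshev's inequality suffices otherwise. Summing over unit intervals, we get

$$\sup_xE_0e^{-|x+U|}\lesssim\frac1{1+\rho},\qquad E_0e^{-|X|}\asymp\frac1{1+|\alpha|}. \tag{8}$$

These bounds do not use genericity. With (5), they give the comparison of (1) and (2) stated in the introduction.

Let $Q$ be $P_\theta$ conditioned on the event $X<0$, that is, on a mistake of the optimal vote.

**Lemma 1** *For every $v\in\mathbb R^T$, we have $E_Q(v\cdot\xi)^4\lesssim|v|^4$.*

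**Proof:** By the symmetry $\xi\mapsto-\xi$,

$$E_Q(v\cdot\xi)^4=\frac{E_0[(v\cdot\xi)^4e^{-|X|}]}{E_0e^{-|X|}}.$$

Divide the indices greedily into two sets whose sums of $\alpha_t^2$ differ by at most $A^2$. The part of $X$ belonging to either set has $1+\rho\gtrsim1+|\alpha|$. Since $(a+b)^4\le8a^4+8b^4$, we may assume that $v$ is supported on one of the two sets. Average first over the signs in the other set. By (8), the numerator is then $\lesssim E_0(v\cdot\xi)^4/(1+|\alpha|)\le3|v|^4/(1+|\alpha|)$. Applying (8) to the denominator gives the lemma. ∎

Next, define

$$\pi_t=P_0\big(|X-\alpha_t\xi_t|<\alpha_t\big),\qquad\sigma_t^2=\sum_{s<t}\alpha_s^2.$$

Thus $\pi_t$ is the probability, under uniform signs, that voter $t$ decides the vote. It may be zero, so a normal approximation cannot determine it up to a constant factor. We compare it with the same probabilities for the lighter voters. Related estimates for halfspaces were proved by Keller and Klein [10]. The function $\psi$ in the proof is, up to scale, the zero-bias density of Goldstein and Reinert [9].

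**Lemma 2** *For every $t$, we have $\alpha_t\sum_{s<t}\alpha_s\pi_s\lesssim(1+\sigma_t^2)\,\pi_t$.*

**Proof:** All signs in this proof are uniform. Write $a=\alpha_t$, $\sigma=\sigma_t$, $Y=\sum_{s<t}\alpha_s\xi_s$, $Y_s=Y-\alpha_s\xi_s$ and $U=\sum_{s>t}\alpha_s\xi_s$. Let

$$\psi(x)=\tfrac12E[Y\operatorname{sgn}(Y-x)].$$

This function is even, nonnegative and nonincreasing in $|x|$. For $x\ge0$ it satisfies $\psi(x)\ge\frac x2P(Y\ge x)$. If $x$ is not a possible value of $Y$, averaging over each $\xi_s$ gives

$$\psi(x)=\sum_{s<t}\frac{\alpha_s}2P(|Y_s-x|<\alpha_s). \tag{9}$$

By genericity and symmetry, it follows that $\sum_{s<t}\alpha_s\pi_s=2E\psi(U+a\xi_t)$.

Let $I$ be a closed interval of length at least $2a$, or a closed half-line. If $I$ meets $(Y_s-\alpha_s,Y_s+\alpha_s)$, then it contains one of the two endpoints, because $\alpha_s\le a$. This event therefore has probability at most $2P(Y\in I)$. The intersection has length at most $2\alpha_s$, so integrating (9) yields

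$$\int_I\psi\le2\sigma^2P(Y\in I). \tag{10}$$

We split $E\psi(U+a\xi_t)$ according to whether $|U|\le R$, where $R=8A+1+\sigma^2$.

On $I=[x-a,x+a]$, the function $\psi$ varies by at most $E[|Y|;Y\in I]\le(|x|+a)P(Y\in I)$. By (10), its average on $I$ is at most $(\sigma^2/a)P(Y\in I)$. Hence

$$\psi(x\pm a)\le(\sigma^2/a+|x|+a)\,P(|Y-x|\le a).$$

Since $P(|Y-U|\le a)=\pi_t$, the central part satisfies

$$\Psi:=E[\psi(U+a\xi_t);\,|U|\le R]\le(\sigma^2/a+R+a)\pi_t\lesssim(1+\sigma^2)\pi_t/a.$$

For the other part, let $x_0=7A+\sigma^2$, and let $\rho$ be the standard deviation of $U$. If $R+n<|U|\le R+n+1$ for an integer $n\ge0$, then

$$\psi(U+a\xi_t)\le\psi(x_0+n+1)\le\int_{x_0+n}^{x_0+n+1}\psi.$$

So (7) and (10) give

$$E[\psi(U+a\xi_t);\,|U|>R]\lesssim\frac1{1+\rho}\int_{x_0}^\infty\psi\le\frac{2\sigma^2P(Y\ge x_0)}{1+\rho}\le\frac{4\psi(x_0)}{1+\rho}.$$

On the other hand, $\Psi\ge\psi(7A)P(|U|\le6A)\gtrsim\psi(x_0)/(1+\rho)$ by (7). The second part is therefore $\lesssim\Psi$, which completes the proof. ∎

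We can now bound the curvature of the error of the optimal rule.

**Lemma 3** *There is a constant $c\ge2$, depending only on $\epsilon_0$, with the following property. Let $f=f_\theta$, and let $\kappa_t=-\partial_tf(\theta)/f(\theta)$. Then for all $d\in\mathbb R^T$,*

$$d^\top\nabla^2(\ln f)(\theta)\,d\le c\sum_t\frac{\kappa_td_t^2}{\theta_t}.$$

**Proof:** Write $B=f(\theta)$. Define $j_t=\theta_t-E_Q\xi_t$ and, for $s\ne t$, $m_{st}=E_Q[(\xi_s-\theta_s)(\xi_t-\theta_t)]$. By multilinearity,

$$j_t=(1-\theta_t^2)\kappa_t,\qquad m_{st}=(1-\theta_s^2)(1-\theta_t^2)\,\partial_s\partial_tf(\theta)/B.$$

We have $-2\partial_tf(\theta)=P_\theta(|X-\alpha_t\xi_t|<\alpha_t)$, and $|X|\le2A$ on this event. Hence $j_t\asymp\pi_t/(ZB)$, and Lemma 2 becomes

$$\alpha_t\sum_{s<t}\alpha_sj_s\lesssim(1+\sigma_t^2)\,j_t. \tag{11}$$

For $s<t$, put $W=X-\alpha_s\xi_s-\alpha_t\xi_t$. Then

$$\begin{aligned}4\,\partial_s\partial_tf(\theta)&=P_\theta(|W-\alpha_t|<\alpha_s)-P_\theta(|W+\alpha_t|<\alpha_s)\\&=\frac{\cosh\alpha_s\cosh\alpha_t}{Z}\,E_0\big[2\sinh W;\ |W-\alpha_t|<\alpha_s\big].\end{aligned}$$

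The last event has $P_0$-probability $\pi_s$, and on it $0<W<2\alpha_t$. Therefore

$$0\le m_{st}\lesssim\alpha_tj_s\qquad(s<t). \tag{12}$$

Set $v_t=d_t/(1-\theta_t^2)$. The left side of the lemma equals

$$H(v):=\sum_{s\ne t}v_sv_tm_{st}-\Big(\sum_tv_tj_t\Big)^2=\operatorname{Var}_Q(v\cdot\xi)-\sum_tv_t^2E_Q(\xi_t-\theta_t)^2.$$

It is enough to show that $H(v)\lesssim D$, where $D=\sum_tv_t^2j_t/\alpha_t$.

By Lemma 1, $|E_Q\sum_{s<t}\alpha_s\xi_s|\lesssim\sigma_t$, while $\sum_{s<t}\alpha_s\theta_s\gtrsim\sigma_t^2$. So there is a constant $\sigma_*\ge1$ such that $\sum_{s<t}\alpha_sj_s\gtrsim\sigma_t^2$ whenever $\sigma_t>\sigma_*$. Let $\mathcal L$ be the set of indices with $\sigma_t>\sigma_*$, and let $\mathcal S$ be the initial segment that remains. Then $\sum_{t\in\mathcal S}\alpha_t^2\le\sigma_*^2+A^2\lesssim1$. Write $v=v_{\mathcal S}+v_{\mathcal L}$ accordingly, so that

$$H(v)=H(v_{\mathcal L})+H(v_{\mathcal S})+2\operatorname{Cov}_Q(v_{\mathcal S}\cdot\xi,\ v_{\mathcal L}\cdot\xi).$$

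We bound the three terms in turn.

For $t\in\mathcal L$, Equation (11) gives $j_t\gtrsim\alpha_t$. Hence $|v_{\mathcal L}|^2\lesssim D$. By Lemma 1,

$$H(v_{\mathcal L})\le\operatorname{Var}_Q(v_{\mathcal L}\cdot\xi)\lesssim|v_{\mathcal L}|^2\lesssim D.$$

For the second term, we use $m_{st}\ge0$ and $2|v_sv_t|\le v_t^2\alpha_s/\alpha_t+v_s^2\alpha_t/\alpha_s$, followed by (12) and (11):

$$H(v_{\mathcal S})\le\sum_{t\in\mathcal S}\frac{v_t^2}{\alpha_t}\sum_{s\in\mathcal S\setminus\{t\}}\alpha_sm_{st}\lesssim\sum_{t\in\mathcal S}\frac{v_t^2}{\alpha_t}\Big(\alpha_t\sum_{s<t}\alpha_sj_s+j_t\sum_{s\in\mathcal S,\,s>t}\alpha_s^2\Big)\lesssim D.$$

For the third term, let $G=v_{\mathcal L}\cdot\xi-E_Q(v_{\mathcal L}\cdot\xi)$. This depends only on the signs $\xi_{\mathcal L}$. For $t\in\mathcal S$, let

$$\phi_t=E_\theta[f(\xi)(\theta_t-\xi_t)\mid\xi_{\mathcal L}].$$

Then $\phi_t\ge0$, because $f$ is nonincreasing, and $E_\theta\phi_t=Bj_t$. The covariance equals $-B^{-1}\sum_{t\in\mathcal S}v_tE_\theta[G\phi_t]$. Since $2|v_tG|\le v_t^2/\alpha_t+\alpha_tG^2$, twice the covariance is at most

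$$D+\frac1BE_\theta\Big[G^2\sum_{t\in\mathcal S}\alpha_t\phi_t\Big]=D+E_Q\Big[G^2\sum_{t\in\mathcal S}\alpha_t(\theta_t-\xi_t)\Big].$$

Lemma 1 gives $E_QG^4\lesssim|v_{\mathcal L}|^4$. Together with $\sum_{t\in\mathcal S}\alpha_t^2\lesssim1$, it also gives $E_Q(\sum_{t\in\mathcal S}\alpha_t(\theta_t-\xi_t))^2\lesssim1$. By the Cauchy–Schwarz inequality, the last expectation in the display is $\lesssim|v_{\mathcal L}|^2\lesssim D$. ∎

### 2.2 Concavity

From here on, $c$ is the constant of Lemma 3, and $\theta$ need not be generic.

**Theorem 4** *For every $T$, the function $\ln B$ on $(0,1-\epsilon_0]^T$ is concave in the variables $x_t=\theta_t^{1-c}$. Moreover, for each $\theta$ in this set there are $\kappa_t\in[0,1/\epsilon_0]$ such that, for all $r$ in the set,*

$$\ln\frac{B(r)}{B(\theta)}\le\sum_t\kappa_t\Big(\frac{\theta_t}{r_t}\Big)^c(\theta_t-r_t). \tag{13}$$

**Proof:** Let $\theta(s)$, $0\le s\le1$, be a path along which $x$ is affine, and suppose that $\theta(0)$ is generic. For each $\xi$, the sum $X$ is analytic in $s$ and is nonzero at $s=0$. So only finitely many points of the path fail to be generic. Between them, the optimal rule is a fixed $f$. Since $\theta_t''=c(\theta_t')^2/\theta_t$, Lemma 3 gives

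$$\frac{d^2}{ds^2}\ln f(\theta(s))=\theta'^\top\nabla^2(\ln f)\,\theta'-\sum_t\kappa_t\theta_t''\le0.$$

At the exceptional points the derivative of $\ln B$ can only jump downward, since $B$ is the minimum over all rules. Thus $\ln B$ is concave along the path. Generic points are dense and $B$ is continuous, so the first claim follows.

Now fix any $\theta$, and let $\kappa_t=-\partial_tf_\theta(\theta)/B(\theta)\ge0$. The function $f_\theta$ stays nonnegative when its $t$th argument is raised to $1$, so $\kappa_t\le1/(1-\theta_t)\le1/\epsilon_0$. The smooth function $\ln f_\theta$ lies above $\ln B$ and touches it at $\theta$. Its gradient in the variables $x$ is therefore a supergradient of the concave function $\ln B$. This gives

$$\ln\frac{B(r)}{B(\theta)}\le\sum_t\kappa_t\theta_t^c\int_{r_t}^{\theta_t}s^{-c}\,ds.$$

Whichever of $r_t$ and $\theta_t$ is larger, the integral is at most $r_t^{-c}(\theta_t-r_t)$. ∎

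The booster needs a version of (13) that allows biases to be zero or negative. Let $\bar\theta=1-2\epsilon_0$, and let $r^+$ denote the coordinatewise positive part. For $0<\tau\le\epsilon_0$, define

$$g(x)=\Big(\frac\tau{\tau+x^+}\Big)^c\in(0,1].$$

**Lemma 5** *For each $\theta\in[-2,\bar\theta]^T$ there are $k_t\in[0,\tau^{-c}/\epsilon_0]$ such that, for all $r\in[-2,\bar\theta]^T$,*

$$\ln\frac{B(r^+)}{B(\theta^+)}\le\frac{T\tau}{\epsilon_0}+\sum_tk_t\,g(r_t)(\theta_t-r_t).$$

**Proof:** Let $\hat\theta_t=\theta_t^++\tau$. Let $\hat r_t=r_t^++\tau$ if $\theta_t>0$, and $\hat r_t=\tau$ otherwise. By (6), $B(\hat\theta)\le B(\theta^+)$ and

$$B(r^+)\le e^{T\tau/\epsilon_0}B(r^++\tau\mathbf 1)\le e^{T\tau/\epsilon_0}B(\hat r).$$

Apply (13) to $\hat r$ and $\hat\theta$. The terms with $\theta_t\le0$ vanish, and for them we set $k_t=0$. For the others, set $k_t=\kappa_t(\hat\theta_t/\tau)^c$ and use $\theta_t-r_t^+\le\theta_t-r_t$. ∎

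## 3 Boosting

In this section we turn Lemma 5 into an algorithm.

### 3.1 The algorithm

The booster, which we call **BayesBoost**, is shown in Figure 1. For each learner it keeps an estimate $r_t$ of the bias and a scale $\lambda_t$. It votes as if the learners were independent with biases $r^+$, so a learner with estimated error $\epsilon<1/2$ gets AdaBoost's voting weight $\frac12\ln((1-\epsilon)/\epsilon)$.

The weight of an example for learner $t$ is proportional to the chance that this learner decides the vote, given the predictions of the earlier learners and treating the later ones as independent. This is the weighting of boost-by-majority [6, 3], with unequal biases.

The new ingredient is the way in which $r_t$ and $\lambda_t$ are learned. Each weak learner has its own copy of the Hedge algorithm [8] with four strategies, the corners of a rectangle of pairs (scale, bias). The first term of the loss (14) lowers the estimate when the learner falls short of it. The second raises the estimate, at a rate dictated by Lemma 5. Using a no-regret algorithm to choose such multipliers follows the reduction from approachability of Abernethy, Bartlett and Hazan [1].

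---

**Algorithm BayesBoost**

**Parameters:** $\epsilon_0\in(0,1/2)$, $\delta\in(0,1]$, number of weak learners $T$

**Initialize** $\tau=\delta\epsilon_0/(8T)$, $\Lambda=1+\tau^{-c-1}/\epsilon_0$ and $\eta=\tau/(18\Lambda^2)$. For each $t$, let $q_t$ be the uniform distribution on the four pairs $(\lambda,\theta)\in\{1,\Lambda\}\times\{-2,\bar\theta\}$.

**Do for** $i=1,2,\dots$ (the superscript $i$ is omitted)

1. Set $\lambda_t=E_{q_t}[\lambda]$ and $r_t=E_{q_t}[\lambda\theta]/\lambda_t$ for each $t$. Let $f=f_{r^+}$ and $b=B(r^+)$.

2. Get $h_1,\dots,h_T$. Predict $-1$ with probability $f(h_1,\dots,h_T)$, and $+1$ otherwise.

3. Get $y$, and set $z_t=yh_t$. Pass the example to learner $t$ with weight $p_t=w_t/\lambda_t$, where
$$w_t=-\partial_tf(z_1,\dots,z_{t-1},r_t^+,\dots,r_T^+).$$

4. Set $u_t=\tau\,b\,g(r_t)$ and
$$\ell_t(\lambda,\theta)=\lambda\big[p_t(\theta-z_t)+u_t(r_t-\theta)\big]. \tag{14}$$

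5. Multiply $q_t(\lambda,\theta)$ by $e^{-\eta\ell_t(\lambda,\theta)}$ and renormalize.

*Figure 1: The boosting algorithm.*

---

Since $w_t\in[0,1/2]$ and $\lambda_t\ge1$, the weights $p_t$ lie in $[0,1]$. Also $r_t\in[-2,\bar\theta]$ and $u_t\in[0,1]$.

### 3.2 Analysis

We begin with the guarantee for a single copy of Hedge.

**Lemma 6** *For every $t$, every $N$ and every $(\lambda,\theta)\in[1,\Lambda]\times[-2,\bar\theta]$,*

$$\sum_{i=1}^Nw_t^i(r_t^i-z_t^i)\le\sum_{i=1}^N\ell_t^i(\lambda,\theta)+\tau\sum_{i=1}^N(p_t^i+u_t^i)+\frac{25\Lambda^2}\tau.$$

**Proof:** By Step 1, the average of (14) under $q_t$ is $\lambda_tp_t(r_t-z_t)=w_t(r_t-z_t)$. At each corner, $|\ell_t|\le3\Lambda(p_t+u_t)$. Hence $\eta|\ell_t|\le1$ and $\eta\ell_t^2\le\tau(p_t+u_t)$.

We now use the standard argument on the total unnormalized weight of the four corners, which starts at $1$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, its logarithm grows on one trial by at most

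$$-\eta\,w_t(r_t-z_t)+\eta\tau(p_t+u_t).$$

After $N$ trials, this logarithm is at least $-\ln4-\eta\sum_i\ell_t^i(\lambda,\theta)$ for each corner. As $(\ln4)/\eta\le25\Lambda^2/\tau$, the lemma holds at the corners. The loss is affine in each of $\lambda$ and $\theta$ separately, so the lemma holds on the whole rectangle. ∎

**Theorem 7** *For each $\epsilon_0\in(0,1/2)$ there is a constant $C$ with the following property. Run **BayesBoost** for any number $N$ of trials, on any examples and with any weak learners. Let $\epsilon_t\in[\epsilon_0,1/2]$ and $S_t\ge0$ be any numbers such that (3) holds for every $t$ with $\epsilon_t<1/2$. Then*

$$M\le(1+\delta)\,N\,B(1-2\epsilon_1,\dots,1-2\epsilon_T)+(2T/\delta)^C\Big(1+\sum_tS_t\Big).$$

**Proof:** Since $f(-h)=1-f(h)$, the probability of a mistake on a trial is $f(z)$. Change the arguments of $f$ from $r^+$ to $z$ one at a time, in the order $t=1,\dots,T$. Multilinearity gives

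$$f(z)=b+\sum_tw_t(r_t^+-z_t).$$

If $r_t\le0$, then $f$ does not depend on its $t$th argument and $w_t=0$. Therefore

$$M=\sum_ib^i+\sum_t\sum_iw_t^i(r_t^i-z_t^i). \tag{15}$$

We next choose the points at which to apply Lemma 6. Let $\theta_t=1-2\epsilon_t-\tau$ if $\epsilon_t<1/2$, and $\theta_t=-2$ otherwise. In the first case by (3), and in the second because $z_t^i\ge-1$,

$$\sum_ip_t^i(\theta_t-z_t^i)\le2S_t-\tau\sum_ip_t^i.$$

Take the numbers $k_t$ given by Lemma 5 for this $\theta$, and let $\lambda_t^*=1+k_t/\tau\in[1,\Lambda]$. Then

$$\lambda_t^*\sum_ip_t^i(\theta_t-z_t^i)+\tau\sum_ip_t^i\le2\Lambda S_t.$$

Applying Lemma 6 at $(\lambda_t^*,\theta_t)$ in (15), we obtain

$$M\le\sum_i\Big(b^i+\sum_t\big[\lambda_t^*u_t^i(r_t^i-\theta_t)+\tau u_t^i\big]\Big)+2\Lambda\sum_tS_t+\frac{25T\Lambda^2}\tau. \tag{16}$$

Consider the summand for one trial, and write $b^*=B(\theta^+)$. We have $u_t=\tau bg(r_t)\le\tau b$ and $|r_t-\theta_t|\le3$. So the summand is at most

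$$b\Big(1+4T\tau+\sum_tk_tg(r_t)(r_t-\theta_t)\Big)\le b\Big(1+\nu-\ln\frac b{b^*}\Big),$$

where $\nu=4T\tau+T\tau/\epsilon_0$ and the inequality is Lemma 5. Applying $1+\ln x\le x$ with $x=e^\nu b^*/b$ bounds the right side by $e^\nu b^*$. This no longer depends on the booster's estimates.

By (6), $b^*\le e^{T\tau/\epsilon_0}B(1-2\epsilon_1,\dots,1-2\epsilon_T)$. Moreover,

$$\nu+T\tau/\epsilon_0\le4T\tau/\epsilon_0=\delta/2,$$

and $e^{\delta/2}\le1+\delta$. This gives the first term of the theorem. Finally, $2\Lambda$ and $25T\Lambda^2/\tau$ are both at most $(2T/\delta)^C$ for some $C$ depending only on $\epsilon_0$, so the theorem follows from (16). ∎

The numbers $\epsilon_t$ and $S_t$ enter only the analysis, so they may be chosen after the run. Condition (3) is used only at the final time $N$. Already for $\delta=1$, the coefficient of $N$ is at most the product (1), and it is within a factor of two of the optimum.

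### 3.3 Choosing the parameters

When the length of the stream is known, the factor $1+\delta$ can be removed.

**Corollary 8** *Let $a=1/(2C+2)$ and $\delta=\min\{1,2TN^{-a}\}$. If the conditions of Theorem 7 hold with every $S_t\le\sqrt N$, then*

$$\frac MN\le B(1-2\epsilon_1,\dots,1-2\epsilon_T)+3TN^{-a}.$$

**Proof:** If $2TN^{-a}>1$, the claim is trivial. Otherwise $\delta B\le TN^{-a}$, since $B\le1/2$. The additive term of Theorem 7 is at most $N^{aC}\cdot2T\sqrt N=2TN^{1-a}$. ∎

The floor $\epsilon_0$ can also be removed in the limit. For fixed $T$, let $\epsilon_0$ and $\delta$ tend to zero so slowly with $N$ that $(2T/\delta)^C\le\ln N$ for large $N$. The resulting booster is given only $N$ and $T$. For each fixed vector of errors in $(0,1/2]^T$, it satisfies

$$M\le(1+o(1))BN+\Big(1+\sum_tS_t\Big)\ln N\qquad(N\to\infty).$$

### 3.4 Running time

Exact evaluation of $b$ and $w_t$ involves sums over the cube, but one random sample per trial can replace them. Draw independent signs $\tilde h_t$ with means $h_t$ and $\zeta_t$ with means $r_t^+$. Predict with the weighted vote of the $\tilde h_t$, breaking ties at random. In Steps 3 and 4, use

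$$\tilde b=f(\zeta),\qquad\tilde w_t=-\partial_tf(y\tilde h_1,\dots,y\tilde h_{t-1},\zeta_t,\dots,\zeta_T).$$

With prefix sums, a trial now takes $O(T)$ arithmetic operations.

Assume, as usual, that the label and the weak predictions of a trial are determined before its random signs are drawn. Then $\tilde b$ and $\tilde w_t$ are conditionally unbiased, so (15) holds in expectation with $\tilde w_t$ in place of $w_t$. Lemma 6 holds for the sampled quantities on every run.

Fix the errors $\epsilon_t$, and let $S_t$ be the least nonnegative number satisfying (3). The points $(\lambda_t^*,\theta_t)$ are not random. So when we take expectations in (16), the sampled $u_t$ may be replaced by its conditional mean $\tau bg(r_t)$. The rest of the proof is unchanged. It gives Theorem 7 with $E[M]$ and $E[S_t]$ in place of $M$ and $S_t$.

## 4 Optimality and the batch protocol

The coefficient $B$ cannot be lowered at any vector of errors.

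**Theorem 9** *Fix $\epsilon_1,\dots,\epsilon_T\in(0,1/2]$, let $B$ be given by (2), and let $0<d<B/(2T)$. Consider any booster, which may know all these numbers, and any $N$. There is a run on which (3) holds for all $t$ with $S_t=\ln(1/d)/(8d)$, and on which $M\ge(B-2Td)N$.*

We defer the proof to the appendix.

It is natural to ask whether $B$ could replace (1) in AdaBoost's own protocol, where each hypothesis is requested once and the errors of later ones are not yet known. The following example shows that it cannot.

**Example.** Let $T=3$. Let the target distribution $D$ be atomless with equally likely labels, and let the booster's distributions have densities with respect to $D$. The final hypothesis may be any function of the three weak hypotheses.

Say that a hypothesis errs *independently* at rate $\epsilon$ if it errs on an $\epsilon$ fraction of each cell determined by the label and the earlier hypotheses, under both $D$ and the current distribution. Such hypotheses exist by Lyapunov's theorem that the range of an atomless vector measure is convex.

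Let $h_1$ err independently at rate $1/4$, and let $q$ be the mass that the booster's second distribution puts on the mistakes of $h_1$.

- If $q\le3/8$, return $h_2=h_1$, and let $h_3$ err independently at rate $1/4$. The errors are at most $(1/4,3/8,1/4)$, for which $B=13/64<5/24$.
- If $q>3/8$, let $h_2$ be correct wherever $h_1$ is wrong and err independently at rate $1/3$ elsewhere. Let $h_3$ err independently at rate $1/2$. The errors are at most $(1/4,5/24,1/2)$, for which $B=5/24$.

In the first case there are in effect two independent voters of error $1/4$. In the second, $h_1$ and $h_2$ disagree with probability $1/2$, and the label is then a fair coin. Either way, every final hypothesis has error at least $1/4\ge\frac65B$.

A stored training set can still be handled, if the booster may return to each of its $T$ voters. Let one trial of Figure 1 be a pass over the whole set. For $t=1,\dots,T$, call the weak learner on the distribution proportional to $D$ times $p_t$, using any hypothesis if these weights all vanish. Then update $q_t$ with the $D$-average of (14).

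Equations (14) and (15) are linear in $p_t$ and $p_tz_t$, so the analysis applies to these averages. After $N$ passes, one of the $N$ weighted votes of $T$ hypotheses has training error at most $(1+\delta)B+(2T/\delta)^C/N$. Here $\epsilon_t\in[\epsilon_0,1/2]$ is any bound on the error of the $t$th call, averaged over the passes with the weights in (3). The price is $NT$ calls to the weak learner in place of $T$.

## A Proof of Theorem 9

We use the construction with independent noise from [6, 3], with unequal rates. Note that $d<B\le\min_t\epsilon_t$, since following a single voter is a rule.

Let all instances be identical, and let the labels be independent fair signs. On each trial, learner $t$ predicts the wrong label with probability $\epsilon_t-d$, independently of everything else. Changing each error rate by $d$ changes the error of any rule by at most $Td$. So the Bayes error on each trial is at least $B-Td$, and

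$$E[M]\ge(B-Td)N.$$

Let $e_t^i=(1-z_t^i)/2\in\{0,1\}$. Condition on the earlier trials, the current label, the predictions of the earlier learners, and the weight $p=p_t^i$. Then $e_t^i$ still has mean $\epsilon_t-d$, and Hoeffding's lemma gives

$$E\exp\big(8d\,p\,(e_t^i-\epsilon_t)\big)\le\exp(8d^2p^2-8d^2p)\le1.$$

Hence $\exp\big(8d\sum_ip_t^i(e_t^i-\epsilon_t)\big)$ has expectation at most $1$. By Markov's inequality, (3) fails for learner $t$ with probability at most $e^{-8dS_t}=d$.

Since $M\le N$, the runs on which (3) fails for some learner contribute at most $TdN$ to $E[M]$. The other runs contribute at least $(B-2Td)N>0$, so one of them has $M\ge(B-2Td)N$. ∎
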